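# DyNetKAT with Packets in Flight: Bisimilarity Is Undecidable Even When Packets Only Read the Flow Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DyNetKAT, a packet crosses the network in one step. The designers of the language asked how to analyse a finer semantics in which updates interleave with individual hops. We study equivalence in such a semantics: packets wait in an unordered bag, and the headers of internal hops are hidden. We consider finite-state policies that are read-only, so packets affect neither the control plane nor each other. We prove that every equivalence between strong and weak bisimilarity is undecidable, even for unicast networks in which each packet makes at most five hops and seven packets are in flight initially. If multicast and forwarding loops are allowed, one initial packet and one nondeterministic update suffice. It follows that strong bisimilarity is undecidable for weakly extended Basic Parallel Processes. In contrast, strong bisimilarity is decidable when one of the two policies reacts deterministically to updates. In that case, initially empty networks can be compared using a single packet.

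## I. Introduction

NetKAT [2] describes how a fixed collection of flow tables forwards packets. DyNetKAT, due to Caltais, Hojjat, Mousavi and Tunç [1], adds a process-algebraic layer that changes those tables, and axiomatises bisimilarity. Following per-packet consistency [3], it treats the whole journey of a packet as atomic. The conclusion of [1] proposes to drop this assumption, anticipates larger state spaces, and asks for efficient analysis techniques. We show that equivalence then becomes undecidable, and we identify a condition under which it stays tractable.

Several works already treat packets in flight. Concurrent NetKAT [4] gives them a pomset semantics. Finkbeiner et al. [5] model check individual flows during updates. Alpernas et al. [6] study safety of stateful networks, and Amir et al. [7] decide serializability. None of them addresses bisimilarity.

With arbitrarily many packets in flight, a network is a Petri net. Bisimilarity is undecidable for Petri nets [8], and already for a finite control that manipulates a multiset [9]. In those proofs the control changes state by consuming or testing a token. The examples of [1] are much weaker: the control plane evolves on its own, and packets only read its tables. Without updates, such packets are Basic Parallel Processes (BPP), whose bisimilarity is decidable [10] and PSPACE-complete [11, 12].

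The closest earlier result between these extremes is by Křetínský, Řehák and Strejček [13]. They prove *weak* bisimilarity undecidable for weakly extended BPP, in which the control changes only boundedly often. To our knowledge, strong bisimilarity was open both for that class and for read-only networks.

### A. Running Example

**Example 1.** An ingress switch stamps each arriving packet with version 1 or 2, chosen freely. An update closes the ingress and installs an egress table that delivers the versions in some set $S$. Under policy $d$, the set $S$ may be any subset of $\{1,2\}$. Under policy $e$, it is $\{1\}$ or $\{2\}$.

One packet cannot separate the policies: under both, it may or may not be deliverable after the update. Two packets can. If their stamps differ, $d$ may go on to deliver zero, one or two of them. The update of $e$ has only two outcomes, whatever the stamps.

So independent packets can reveal more together than separately. Our proofs turn this effect into exact counting.

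### B. Our Contributions

All results concern finite-state policies under the semantics of Section II-C.

- For read-only, unicast policies with at most five hops per packet, every equivalence between strong and weak bisimilarity is undecidable on configurations with seven packets in flight. None has a sound and complete recursively enumerable proof system (Theorem 1).
- For read-only policies with multicast and loops, undecidability holds with one initial packet and at most one update per run. This settles strong bisimilarity of weakly extended BPP (Theorem 2).
- For read-only, unicast policies with loops, strong bisimilarity of initially empty networks is undecidable (Theorem 3).
- For read-only policies, one of which has deterministic control, strong bisimilarity is decidable (Theorem 4). If both networks start empty, one packet suffices (Theorem 5).

### C. Structure of Paper

Section II defines the semantics. Section III proves the undecidability results. Section IV treats deterministic control, and Section V lists the cases that remain open.

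## II. Language Design

### A. Brief Overview of DyNetKAT

Packet fields have finite domains, so the set $\mathit{Pk}$ of packets is finite. A dup-free NetKAT policy $N$ maps a packet $\sigma$ to a set $[\![N]\!](\sigma)\subseteq \mathit{Pk}$. DyNetKAT policies are generated by

$$D ::= \bot \mid N;D \mid x?N;D \mid x!N;D \mid D\,\|\,D \mid D\oplus D \mid X,$$

with guarded equations $X\triangleq D$. We identify a variable with its defining term.

We write $d\xrightarrow{N}d'$ if $d$ can execute the prefix $N$ and continue as $d'$, using the rules of [1] for choice, parallel composition and recursion. We write $d\xrightarrow{\gamma}d'$ for steps labelled $x?N$, $x!N$ or $\mathbf{rcfg}(x,N)$, and call these *updates*. The *control states* of $d$ are the policies reachable by steps of either kind. A policy is *finite-state* if it has finitely many control states.

### B. Design Decisions

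The finer semantics is not defined in [1]. We make the following choices.

- A prefix $N$ describes one hop. Between hops, packets wait in a bag and may overtake each other.
- As in [1], a packet for which $N$ has no output makes no step. It may move after a later update.
- The observer sees updates, packets that enter and packets that leave. An internal hop has the anonymous label $\tau$.
- If $N$ has several outputs, all are sent, as in NetKAT multicast. The rule of [1] picks one of them. The two readings agree on unicast policies, which can still make choices with $\oplus$.

### C. In-Flight Semantics

Fix disjoint sets $\mathit{In},\mathit{Out}\subseteq\mathit{Pk}$ of ingress and egress packets. A *bag* $M$ is a finite multiset over $\mathit{Pk}\setminus\mathit{Out}$. We write $M(S)$ for the number of its packets in a set $S$, and $\operatorname{supp}M$ for the set of packets occurring in it.

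**Definition 1 (In-Flight Semantics).** A configuration $(q,M)$ consists of a control state and a bag. Whenever $q\xrightarrow{\gamma}q'$, there is a step $(q,M)\xrightarrow{\gamma}(q',M)$. Whenever $q\xrightarrow{N}q'$ and $S=[\![N]\!](\sigma)\neq\emptyset$, there are *packet steps*

$$
\begin{array}{lll}
\text{(enter)} & (q,M)\xrightarrow{(\sigma,\;S\cap \mathit{Out})}(q',\,M+(S\setminus \mathit{Out})) & \text{if }\sigma\in \mathit{In},\\[2pt]
\text{(hop)} & (q,M+\sigma)\xrightarrow{(\bullet,\;S\cap \mathit{Out})}(q',\,M+(S\setminus \mathit{Out})) & \text{if }\sigma\notin \mathit{Out}.
\end{array}
$$

We abbreviate $(\bullet,\emptyset)$ to $\tau$.

We write $\sim$ for strong bisimilarity. We write $\approx$ for weak bisimilarity, in which $\tau$ may be answered by $\tau^*$ and any other label $a$ by $\tau^*a\tau^*$. Every configuration has a finite, computable set of successors. Hence $\sim$ is the intersection of its finite approximants, and $\not\sim$ is recursively enumerable.

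**Definition 2 (Classes of Policies).** A policy

- is *read-only* if $q\xrightarrow{N}q'$ implies $q'=q$ for all its control states $q$;
- is *unicast* if $|[\![N]\!](\sigma)|\le1$ for all its prefixes $N$ and all $\sigma$;
- is *$h$-hop* if there is no sequence $\sigma_0,\dots,\sigma_{h+1}$ with $\sigma_{i+1}\in[\![N_i]\!](\sigma_i)$, where the $N_i$ are any of its prefixes;
- has *deterministic control* if each control state has at most one successor for each update label.

An $h$-hop policy has no forwarding loop, even when tables from different control states are mixed. Both running examples of [1] are read-only and have deterministic control.

Our constructions use one packet field, and we identify a packet with the value of this field, its *tag*. A *rule* $p\to\{p_1,\dots,p_k\}$ is the NetKAT policy

$$(\mathit{tag}=p)\cdot(\mathit{tag}\leftarrow p_1+\dots+\mathit{tag}\leftarrow p_k).$$

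We omit the braces when $k=1$. We specify a control state $q$ by listing its rules $N$ and its updates, each with a name $u$ and a target $q'$. This stands for the equation

$$X_q\triangleq\bigoplus_{N} N;X_q\ \oplus\ \bigoplus_{(u,q')}u?\mathbf 1;X_{q'} .$$

Every policy specified in this way is guarded, finite-state and read-only. It uses neither parallel composition nor restriction.

## III. Semantic Results

We reduce from deterministic two-counter machines started with both counters zero. Their non-halting problem is $\Pi^0_1$-complete [14]. A machine $\mathcal M$ has instructions of three kinds:

- $\ell$: increment counter $j$ and go to $\ell'$;
- $\ell$: if counter $j$ is zero, go to $\ell_0$; otherwise decrement it and go to $\ell_1$;
- $\ell$: halt.

### A. Loop-Free Unicast Networks

Counters will be numbers of packets in flight. The control plane can enable a rule, but it cannot learn whether the rule was used, or how often. We therefore build tests that make two configurations bisimilar if a rule was used the wrong number of times.

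The difficult test is the one that succeeds when there are *too many* packets. A surplus packet must conceal a difference between two configurations, although that packet can be disposed of in one hop.

Let $\mathit{In}=\{\mathit{in}\}$ and $\mathit{Out}=\{\mathit{out}\}$. The other tags are:

- the *work tags* $\mathit{new},c_1,c_2,\mathit{old}$;
- a tag $\mathit{dead}$, to which no rule applies;
- the *constants* $k_1,\dots,k_6$;
- the *probe tags* $\langle\kappa,j\rangle$, where $\kappa\in\{r,a_1,a_2,a_3,b_1,b_2,b_3\}$ and $j\in\{0,1\}$.

Put $M_0=\{\langle r,1\rangle,k_1,\dots,k_6\}$. A bag is *standard* if it is $M_0$ plus a bag of work tags.

**Definition 3 (Meters and Views).** The control state $\mathrm{Meter}(S)$ has the rules $p\to\mathit{out}$ for $p\in S$, and no updates. The state $\mathrm{View}(S_1,\dots,S_t)$ has no rules, and for each $i$ an update $\mathit{read}_i$ to $\mathrm{Meter}(S_i)$. Its *value* on $M$ is $(M(S_1),\dots,M(S_t))$.

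The only behaviour of $(\mathrm{Meter}(S),M)$ is to deliver $M(S)$ packets, one at a time. Hence two view configurations are strongly bisimilar if their values agree, and are not weakly bisimilar otherwise.

**Definition 4 (Tests).** A *test* for a property of standard bags is a pair of control states $t^0,t^1$ such that, for every standard $M$:

1. if the property holds, then $(t^0,M)\sim(t^1,M)$;
2. if it fails, then $(t^0,M)$ is not weakly bisimilar to any configuration reachable from $(t^1,M)$ by zero or more $\tau$-steps.

The pair $\mathrm{Meter}(\{p\}),\mathrm{Meter}(\emptyset)$ is a test for $M(p)=0$. We denote it by $[p=0]$.

**Lemma 1 (Thresholds).** For each work tag $p$ and each $\theta\in\{1,2\}$, there is a test $[p\ge\theta]$ for $M(p)\ge\theta$.

*Proof.* Let $L=\theta+1$. The state $t^0$ has the following rules, for all $\kappa$, all $j$ and $1\le i<L$:

$$
\begin{array}{ll}
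p\to\mathit{dead}, & \langle\kappa,1\rangle\to\langle\kappa,0\rangle,\\
\langle r,j\rangle\to\langle a_1,j\rangle, & \langle a_i,j\rangle\to\langle a_{i+1},j\rangle,\\
\langle r,j\rangle\to\langle b_1,j\rangle, & \langle b_i,j\rangle\to\langle b_{i+1},j\rangle .
\end{array}
$$

The state $t^1$ has the same rules, except that $\langle r,1\rangle\to\langle r,0\rangle$ is missing.

Let $S$ consist of $p$ and all tags $\langle\kappa,1\rangle$. Put $T_\kappa=\{\langle\kappa,0\rangle,\langle\kappa,1\rangle\}$ and $K_i=\{k_1,\dots,k_i\}$, with $K_0=\emptyset$. Let

$$B=(\{0,\dots,2L\}\times\{0,1\})\setminus\{(L,1)\}.$$

Both $t^0$ and $t^1$ have an update $\mathit{look}$ to each of the states

$$\mathrm{View}(S\cup K_L,\,T_r),\qquad \mathrm{View}(S,\,T_{a_L}),\qquad \mathrm{View}(K_i,K_{i'})\ \text{ for }(i,i')\in B.$$

*Steps.* Describe a reachable configuration with control state $t^z$ by a triple $(z,\kappa,m)$. Here $\kappa$ is the position of the probe and $m$ is the number of packets in $S$. The configuration $(t^z,M)$ has the triple $(z,r,M(p)+1)$.

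Every packet step is labelled $\tau$. It either advances $\kappa$ or lowers $m$ by one. Lowering is possible whenever $m>0$, with the sole exception of $(1,r,1)$.

The values offered by $\mathit{look}$ form the set

$$B\ \cup\ \{(m+L,\ \mathbb 1_{\kappa=r}),\ (m,\ \mathbb 1_{\kappa=a_L})\}.\tag{1}$$

For $m\le L$, this set is $B\cup\{(L,1)\}$ if $(\kappa,m)$ is $(r,0)$ or $(a_L,L)$, and it is $B$ otherwise.

*Classification.* Consider the triples with $m\le L$. Put $|r|=0$ and $|a_i|=|b_i|=i$, and define the *rank* of a triple as $L-|\kappa|+m$. Each $\tau$-step lowers the rank by one, and a $\tau$-step exists exactly when the rank is positive. Call a triple *hot* if it has one of the forms

$$(0,r,m),\qquad (z,r,L),\qquad (z,a_i,L),$$

and *cold* otherwise. Hot triples have rank at least $L$. There are three cases.

- A cold triple is $(z,b_i,m)$, or it is $(z,a_i,m)$ or $(1,r,m)$ with $m<L$. All its $\tau$-successors are cold. It offers the values $B$.
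- A hot triple of rank $L$ is $(0,r,0)$ or $(z,a_L,L)$. All its $\tau$-successors are cold. It offers $B\cup\{(L,1)\}$.
- A hot triple of rank above $L$ offers $B$. It has both a hot and a cold $\tau$-successor, as the table shows.

| Triple | Hot successor | Cold successor |
|---|---|---|
| $(0,r,m)$, $0<m<L$ | $(0,r,m-1)$ | $(0,b_1,m)$ |
| $(z,r,L)$ | $(z,a_1,L)$ | $(z,b_1,L)$ |
| $(z,a_i,L)$, $i<L$ | $(z,a_{i+1},L)$ | $(z,a_i,L-1)$ |

Therefore two configurations with $m\le L$ are strongly bisimilar if they have the same rank and are both hot or both cold.

*Condition 1.* For $m=L$, neither rank nor hotness depends on $z$. Thus configurations with triples $(0,\kappa,L)$ and $(1,\kappa,L)$ are bisimilar. For $m>L$, neither the available changes of $(\kappa,m)$ nor the set (1) depends on $z$. By induction on $L-|\kappa|+m$, configurations with triples $(0,\kappa,m)$ and $(1,\kappa,m)$ are bisimilar for all $m\ge L$. If $M(p)\ge\theta$, the initial configurations are of this form.

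*Condition 2.* If $M(p)<\theta$, then $(t^1,M)$ is cold. No view of value $(L,1)$ is reachable from it. But $(t^0,M)$ reaches $(0,r,0)$ by $\tau$-steps, and then reaches such a view by $\mathit{look}$. No $\tau$-derivative of $(t^1,M)$ can match this sequence. ∎

We now assemble tests into programs.

**Definition 5 (Programs).** A *program* is a finite graph of nodes. Each node $v$ gives two control states $v^0,v^1$. Both have an update $\mathit{dump}$ to $\mathrm{View}(\{\mathit{new}\},\{c_1\},\{c_2\},\{\mathit{old}\})$. Their other behaviour depends on the kind of node.

- $\mathrm{Do}(\rho)$, with successor $w$: the state $v^z$ has the rule $\rho$ and an update $\mathit{go}$ to $w^z$.
- $\mathrm{Choose}$, with successors $w_1,w_2$: the state $v^z$ has an update $\mathit{case}_i$ to $w_i^z$ for $i=1,2$.
- $\mathrm{Unless}(w_1,\dots,w_{k-1})$, where these $w_i$ are tests and the node $w_k$ is the successor: for each $\vec z\in\{0,1\}^k$ with $z_1+\dots+z_k\equiv z \pmod 2$, the state $v^z$ has an update $\mathit{pick}$ to a state $v^{\vec z}$. That state has no rules, and has an update $\mathit{case}_i$ to $w_i^{z_i}$ for each $i\le k$.
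- $\mathrm{Halt}$: the state $v^0$ has an update $\mathit{halt}$ to $\bot$, and $v^1$ does not.

The Unless node is a parity form of Defender's forcing [15].

The *legal moves* between pairs $(v,M)$ are as follows. At a Do node, one may apply the rule once and stay, or pass to the successor. At a Choose node, one may pass to either successor. At an Unless node, one may pass to the successor if none of the tested properties holds.

We translate $\mathcal M$ into a program, writing $\triangleright$ for "with successor". An increment becomes

$$\mathrm{Do}(\mathit{in}\to\mathit{new})\triangleright\mathrm{Unless}([\mathit{new}=0],[\mathit{new}\ge2])\triangleright\mathrm{Do}(\mathit{new}\to c_j)\triangleright\mathrm{Unless}([\mathit{new}\ge1])\triangleright\ell'.$$

A conditional becomes a Choose node. Its first successor is $\mathrm{Unless}([c_j\ge1])\triangleright\ell_0$. Its second is

$$\mathrm{Do}(c_j\to\mathit{old})\triangleright\mathrm{Unless}([\mathit{old}=0],[\mathit{old}\ge2])\triangleright\mathrm{Do}(\mathit{old}\to\mathit{out})\triangleright\mathrm{Unless}([\mathit{old}\ge1])\triangleright\ell_1.$$

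A halting instruction becomes a Halt node. Let $v_*$ be the node of the first instruction. All bags that occur at nodes, starting from $M_0$, are standard.

**Lemma 2 (Simulation).** Legal moves lead from $(v_*,M_0)$ to a Halt node if and only if $\mathcal M$ halts.

*Proof.* Represent counter values $n_1,n_2$ by the bag $M_0+n_1c_1+n_2c_2$. From such a bag, each displayed sequence can be traversed precisely by applying each of its two rules once. The first sequence adds one $c_j$. The second removes one, and can be traversed exactly when $n_j>0$. The branch to $\ell_0$ can be traversed exactly when $n_j=0$. ∎

**Lemma 3 (Non-Halting).** If legal moves from $(v_*,M_0)$ never reach a Halt node, then $(v_*^0,M_0)\sim(v_*^1,M_0)$.

*Proof.* For each legally reachable $(v,M)$ at an Unless node, fix an index $i(v,M)$. It is the index of a test whose property holds, or $k$ if there is none. Let $R$ be the least symmetric relation that contains $\sim$ and, for each legally reachable $(v,M)$,

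- the pair $(v^0,M),(v^1,M)$;
- if $v$ is an Unless node, all pairs $(v^{\vec z},M),(v^{\vec z'},M)$ whose vectors differ exactly at $i(v,M)$.

A $\mathit{pick}$ step is answered by flipping coordinate $i(v,M)$, which gives the required parity. Every other step from the listed pairs is copied.

After $\mathit{dump}$, or after $\mathit{case}_i$ at a coordinate that was not flipped, the configurations are identical. After entering a test at the flipped coordinate, they are bisimilar by condition 1. All remaining steps follow legal moves. So $R$ is a bisimulation. ∎

**Lemma 4 (Halting).** If legal moves from $(v_*,M_0)$ reach a Halt node, then $(v_*^0,M_0)\not\approx(v_*^1,M_0)$.

*Proof.* We first show that, for every node $v$ and all standard bags,

$$(v^0,M)\approx(v^1,M')\quad\text{implies}\quad M=M'.\tag{2}$$

A $\mathit{dump}$ step on the left must be answered by $\tau$-steps that turn $M'$ into $M$, followed by $\mathit{dump}$. Symmetrically, $\tau$-steps turn $M$ into $M'$. Each $\tau$-step at a node lowers $2M(\mathit{new})+M(c_1)+M(c_2)$. Hence $M=M'$.

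Next, assume $(v^0,M)\approx(v^1,M)$. We show that every legal move preserves this property. At a Do or Choose node, perform the move on the left. The answer ends in the other control state of the same target node, and by (2) it ends with the same bag.

At an Unless node, pick the zero vector on the left. Neither $v^1$ nor any $v^{\vec z}$ has rules, so the answer is some $(v^{\vec z},M)$ with $\vec z$ of odd parity. Choose $i$ with $z_i=1$ and perform $\mathit{case}_i$ on the left. Then $(w_i^0,M)$ is weakly bisimilar to a $\tau$-derivative of $(w_i^1,M)$. Since the move is legal, no tested property holds, and condition 2 forces $i=k$. By (2), the bags again agree.

If the initial configurations were weakly bisimilar, so would be two configurations at a Halt node. Only one of them can perform $\mathit{halt}$, a contradiction. ∎

**Theorem 1 (Loop-Free Undecidability).** Let $\equiv$ be any relation with ${\sim}\subseteq{\equiv}\subseteq{\approx}$. Given finite-state, read-only, unicast, five-hop policies $d,e$ and a bag $M$ of seven packets, it is $\Pi^0_1$-hard to decide whether $(d,M)\equiv(e,M)$. For $\sim$, the problem is $\Pi^0_1$-complete. No recursively enumerable proof system derives exactly the valid statements of this form.

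*Proof.* Take $d=v_*^0$, $e=v_*^1$ and $M=M_0$. All rules are unicast. A work packet makes at most four hops, along $\mathit{in},\mathit{new},c_j,\mathit{old}$ and then $\mathit{out}$ or $\mathit{dead}$. A constant makes at most one. The probe advances at most three times, lowers its bit at most once, and leaves at most once. So the policies are five-hop.

By Lemmas 2–4, $(d,M)\equiv(e,M)$ holds exactly when $\mathcal M$ does not halt. Membership of $\sim$ in $\Pi^0_1$ was noted after Definition 1. A proof system as described would enumerate the non-halting machines. ∎

### B. A Single Update

The preceding construction uses unboundedly many updates. We now let a circulating packet run the machine, and use one update only to inspect the bag. We first show that an update can reveal any chosen function of $\operatorname{supp}M$ and nothing else. The use of looping processes to show presence while hiding multiplicity is taken from Srba [12].

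Let $T$ be the set of tags outside $\mathit{In}\cup\mathit{Out}$, let $C$ be a finite set of *colours*, and put $\Lambda=T\uplus C\uplus\{\mathit{bad}\}$. For $\lambda:T\to2^\Lambda$, write $\lambda(M)=\bigcup_{p\in\operatorname{supp}M}\lambda(p)$. We use a control state $\mathrm{Show}(\lambda)$ in one of two versions.

- The *multicast version* has no updates. It has the rules $p\to\{p,\mathit{out}_s\}$ for $s\in\lambda(p)$, where the $\mathit{out}_s$ are distinct egress tags.
- The *unicast version* has no rules. For each $s\in\Lambda$, it has an update $\mathit{read}_s$ to a state without updates. The rules of that state are $p\to p$ for those $p$ with $s\in\lambda(p)$.

All packet steps here leave the configuration unchanged. So, within either version, $(\mathrm{Show}(\lambda),M)\sim(\mathrm{Show}(\lambda'),M')$ if and only if $\lambda(M)=\lambda'(M')$.

**Lemma 5 (Observation).** For each $f:2^T\to C$ one can compute a finite set $\mathrm{Obs}(f)$ of Show states, in either version, with the following property. For nonempty bags $M,M'$ over $T$, the sets $\mathrm{Obs}(f)\times\{M\}$ and $\mathrm{Obs}(f')\times\{M'\}$ meet the same $\sim$-classes if and only if $f(\operatorname{supp}M)=f'(\operatorname{supp}M')$.

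*Proof.* Call a subset of $\Lambda$ *special* if it equals $T\cup\{c\}$ for a colour $c$. For each non-special $J\subseteq\Lambda$, include the Show state of the constant map with value $J$. For each nonempty $G\subseteq T$, include that of

$$\lambda_G(p)=\begin{cases}\{p\}\cup(T\setminus G)\cup\{f(G)\}&\text{if }p\in G,\\ \{\mathit{bad}\}&\text{otherwise.}\end{cases}$$

The set $\lambda_G(M)$ is special exactly when $G=\operatorname{supp}M$. Thus the values obtained on $M$ are all non-special sets, together with $T\cup\{f(\operatorname{supp}M)\}$. ∎

The construction has one control state $\mathit{Main}$ besides the Show states. Its bags contain *counter tags* $I_1,D_1,I_2,D_2$, copies of a flag $F$, and exactly one *leader*. Counter $j$ is represented by $M(I_j)-M(D_j)$. The leaders are the bracketed tags below. The letters $z,z_0,z_1,b$ range over bits, and $X,Y$ over distinct counter tags.

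We write $p\overset{a}{\Rightarrow}S$ for the rule $p\to S\cup\{\mathit{out}_a\}$, where $\mathit{out}_a$ is an egress tag. The rules of $\mathit{Main}$ are:

$$
\begin{array}{ll}
[\ell,z]\overset{\mathit{inc}}{\Rightarrow}\{[\ell',z],I_j\} & \ell\text{ an increment},\\
[\ell,z]\overset{\mathit{pick}}{\Rightarrow}\{[\ell,z_0,z_1]\} & \ell\text{ a conditional},\ z_0+z_1\equiv z\ (\mathrm{mod}\ 2),\\
[\ell,z_0,z_1]\overset{\mathit{zero}}{\Rightarrow}\{[\ell_0,z_0;I_j,D_j]\}, &\\
[\ell,z_0,z_1]\overset{\mathit{dec}}{\Rightarrow}\{[\ell_1,z_1;D_j,I_j],\,D_j\}, &\\
[\ell,0]\overset{\mathit{halt}}{\Rightarrow}\{[\ell,0]\} & \ell\text{ a halting instruction},\\
[\ell,z;X,Y]\overset{\mathit{go}}{\Rightarrow}\{[\ell,z]\}, &\\
[\ell,z;X,Y]\overset{\mathit{cmp}}{\Rightarrow}\{\langle X,Y,z\rangle\}, &\\
[\ell,z;X,Y]\overset{\mathit{cmp}}{\Rightarrow}\{\langle X,Y,1-z\rangle,\,Y\}, &\\
\langle X,Y,b\rangle\overset{\mathit{pop}}{\Rightarrow}\{\langle X,Y,b\rangle,\,F\}, &\\
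X\overset{\mathit{pop}}{\Rightarrow}\{F\} & X\text{ any counter tag}.
\end{array}
$$

The leader $[\ell,z;X,Y]$ asserts that $M(X)\le M(Y)$, and a $\mathit{cmp}$ step checks this assertion.

If the leader of $M$ is $\langle X,Y,b\rangle$, define the *profile* of $M$ as $(\mu,\beta)$. Here $\mu=\min(M(X),M(Y))$. We put $\beta=b$ if $F$ is absent and $\beta=*$ otherwise. The colour of such a bag is $(\min(\mu,1),\beta)$. All other bags have one further colour.

The colour depends only on $\operatorname{supp}M$, so it defines a function $f$. The state $\mathit{Main}$ has an update $\mathit{look}$ to each state of $\mathrm{Obs}(f)$, in the multicast version. By Lemma 5, two bags match each other's $\mathit{look}$ steps exactly when their colours agree. Below we omit the control state $\mathit{Main}$.

**Lemma 6 (Comparison).** Two bags with leaders $\langle X,Y,b\rangle$ and $\langle X,Y,b'\rangle$ are bisimilar if and only if their profiles agree.

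*Proof.* The only packet steps are pops. From profile $(\mu,\beta)$, the leader can always pop to $(\mu,*)$. If $\mu>0$, popping a least frequent tag among $X,Y$ gives $(\mu-1,*)$. No other profile can result. Since the profile determines the colour, equal profiles imply bisimilarity.

Conversely, bisimilar bags have the same colour, and hence the same $\beta$. They also have the same $\mu$, since $\mu$ is the least number of pops that leads to a colour with first component $0$. ∎

A *weakly extended BPP* [13] has a finite, partially ordered set of control states. Each of its rules rewrites a control state and one element of a multiset into a control state and a multiset. The control state may only stay or move downwards in the order.

**Theorem 2 (One Update).** Consider finite-state, read-only policies $d$, with multicast and loops allowed, that admit no further packets and perform at most one update in any run. Given such a $d$ and packets $\sigma,\sigma'$, deciding $(d,\{\sigma\})\sim(d,\{\sigma'\})$ is $\Pi^0_1$-complete. Strong bisimilarity of weakly extended BPP is also $\Pi^0_1$-complete.

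*Proof.* Let $\ell_*$ be the first instruction. We show that $\{[\ell_*,0]\}\sim\{[\ell_*,1]\}$ if and only if $\mathcal M$ does not halt.

The *faithful play* is the sequence of $\mathit{inc}$, $\mathit{pick}$, $\mathit{zero}$, $\mathit{dec}$ and $\mathit{go}$ steps that follows the run of $\mathcal M$. It is unique up to the bits in the leader. Its bags represent the counters correctly and contain no $F$. Every assertion made in it is true.

*Suppose that $\mathcal M$ does not halt.* Relate two bags if they have the same non-leader part $M$ and, for some moment of the faithful play, both of the following hold.

- Their leaders are the leader of that moment, up to bits, and they differ in exactly one bit. For $[\ell,z_0,z_1]$, this is the bit of the branch that $\mathcal M$ takes next.
- Either $M$ is the non-leader part at that moment, or $M$ contains $F$.

We check that the union of this relation with $\sim$ is a bisimulation. The colours agree, and $\mathit{halt}$ is never enabled. A $\mathit{pick}$ step is answered by flipping the bit of the correct branch. If the other branch is then taken, the bags become equal. All other packet steps except $\mathit{cmp}$ are copied. A pop introduces $F$, which never disappears.

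For $\mathit{cmp}$ there are two cases. If $M$ contains $F$, answer with the rule that produces the same number of copies of $Y$. Both profiles then have the same $\mu$, and both have $\beta=*$. If $M$ does not contain $F$, answer with the rule that produces the same leader. One side gains an extra $Y$. Since $M(X)\le M(Y)$, the minimum is unchanged. In both cases, Lemma 6 applies.

*Suppose that the initial bags are bisimilar.* We show by induction along the run that $M+[\ell,0]\sim M+[\ell,1]$ at each instruction $\ell$, where $M$ is the faithful non-leader part. At an increment, the answer is forced.

At a conditional, pick $(0,0)$ on the left. The answer has $z_i=1$ for exactly one $i$. Take branch $i$. We obtain

$$M'+[\ell_i,0;X,Y]\ \sim\ M'+[\ell_i,1;X,Y].$$

Consider the left $\mathit{cmp}$ step to $M'+\langle X,Y,0\rangle$. Since $F$ is absent, Lemma 6 requires the answer to have bit $0$ too. That answer produces an extra $Y$. By Lemma 6 again,

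$$\min(M'(X),M'(Y))=\min(M'(X),M'(Y)+1),$$

so $M'(X)\le M'(Y)$. For $i=0$, this says that the counter is zero. For $i=1$, it says that the counter was positive. Thus branch $i$ is correct, and a $\mathit{go}$ step completes the induction. A halting instruction would separate the two bags, so the run never reaches one.

Finally, let the leader perform the $\mathit{look}$ updates while remaining unchanged. There is always exactly one leader, so the transition system is the same. It is now a weakly extended BPP, with $\mathit{Main}$ above all Show states. Both problems lie in $\Pi^0_1$ because successor sets are finite and computable. ∎

### C. Initially Empty Networks

The seven packets of Theorem 1 can be admitted by seven ordinary prefixes:

$$(\mathit{in}\to\langle r,1\rangle);(\mathit{in}\to k_1);\dots;(\mathit{in}\to k_6);v_*^z .$$

These steps are forced, and no $\tau$-step is enabled during or directly after them. So Theorem 1 also holds from the empty bag, for policies that are read-only after their first seven steps. For strong bisimilarity, forwarding loops let us remove this exception.

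**Theorem 3 (Empty Networks).** Given finite-state, read-only, unicast policies $d,e$, with loops allowed, deciding $(d,\emptyset)\sim(e,\emptyset)$ is $\Pi^0_1$-complete.

*Proof.* For each tag $h$ of $M_0$, we define a pair of states $\mathrm{Many}(h)=(t^0,t^1)$. Take fresh tags $x,y,w$. Both states have the rules $h\to x$, $h\to y$ and $h\to w$. The state $t^z$ has $\mathit{look}$ updates to $\mathrm{Obs}(f_z)$, in the unicast version. Writing $G'=G\cap\{h,x,y,w\}$, we put $f_z(G)=1$ if $G'=\{x,y\}$, or if $z=0$ and $G'=\{x\}$. Otherwise $f_z(G)=0$.

Let $M$ contain $h$ and none of $x,y,w$. We claim that $(t^0,M)\sim(t^1,M)$ if and only if $M(h)\ge2$.

If $M(h)=1$, only $t^0$ can reach colour $1$. If $M(h)\ge2$, copy all hops until one $h$ remains. Both colours are $0$ up to this point. If all earlier hops produced $x$, either side can finish with colour $1$ by producing $y$, and with colour $0$ by producing $w$. Otherwise the final $G'$ cannot be $\{x\}$, and copying the last hop preserves equality of colours. After the last hop only $\mathit{look}$ is enabled, so Lemma 5 proves the claim.

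Now precede $v_*$ by the nodes

$$\mathrm{Do}(\mathit{in}\to h)\triangleright\mathrm{Unless}([h=0],\mathrm{Many}(h))$$

for each of the seven tags in turn. Regard $\mathrm{Many}(h)$ as testing $M(h)\ge2$. Let $d,e$ be the two states of the first node. Legal moves from the empty bag reach $v_*$, and do so only with the bag $M_0$.

If $\mathcal M$ does not halt, the proof of Lemma 3 gives $(d,\emptyset)\sim(e,\emptyset)$. Conversely, assume this bisimilarity and admit one packet at each new Do node. The answers there are forced. At each new Unless node, pick the zero vector. Neither tested pair is bisimilar when $M(h)=1$, so the answer must differ at the successor's coordinate. Hence $(v_*^0,M_0)\sim(v_*^1,M_0)$, and $\mathcal M$ does not halt by Lemmas 2 and 4. ∎

A unicast network that admits only boundedly many packets has finitely many configurations. By Theorem 3, there is therefore no computable bound on the number of packets needed to separate two such policies.

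## IV. A Framework for Deterministic Specifications

All our reductions use nondeterministic updates on both sides. We show that this is necessary for strong bisimilarity. Throughout this section, $d$ and $e$ are finite-state and read-only, and $e$ has deterministic control. Multicast, loops and nondeterministic forwarding are allowed in both.

We use the method of semilinear bisimulations from [8, 16]. It rests on a theorem of Eilenberg and Schützenberger [17]: every congruence on $(\mathbb N^k,+)$ is a semilinear subset of $\mathbb N^{2k}$. Such a congruence is therefore definable in Presburger arithmetic.

**Theorem 4 (Decidability).** Given finite-state, read-only policies $d,e$, where $e$ has deterministic control, and bags $M,M'$, it is decidable whether $(d,M)\sim(e,M')$.

*Proof.* We form a product system with states $(q,s,K)$. Here $q$ and $s$ are control states of $d$ and $e$. The multiset $K$ ranges over a left and a right copy of $(\mathit{Pk}\setminus\mathit{Out})\uplus\{g\}$.

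Left packets hop according to $q$, and right packets according to $s$, with their original labels. Their outputs stay in the same copy. The token $g_L$ performs the enter steps of $q$ and persists, and $g_R$ does the same for $s$. Whenever $q\xrightarrow{\gamma}q'$ and $s\xrightarrow{\gamma}s'$, the control moves from $(q,s)$ to $(q',s')$ with label $(\gamma,q')$. This label determines the target.

Write $K\equiv_{q,s}K'$ if $(q,s,K)\sim(q,s,K')$. We claim that $(d,M)\sim(e,M')$ if and only if

- (a) in every pair $(q,s)$ reachable from $(d,e)$, both states enable the same update labels; and
- (b) $M_L+g_L\equiv_{d,e}M'_R+g_R$.

Suppose that $(q,M)\sim(s,M')$ and $q\xrightarrow{\gamma}q'$. Then $s$ has a unique $\gamma$-successor $s'$, and necessarily $(q',M)\sim(s',M')$. Thus every control move of the product preserves bisimilarity. This gives (a). It also shows that the images of bisimilar pairs form a bisimulation in the product, which gives (b).

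Conversely, relate $(q,M)$ and $(s,M')$ if $(q,s)$ is reachable and $M_L+g_L\equiv_{q,s}M'_R+g_R$. Packet steps are matched as in the product. By (a), an update on either side extends to a control move of the product. That move preserves the relation, because its label determines its target. This proves the claim.

Condition (a) is a property of a finite graph. To decide (b), observe that the pairs

$$\big((q,s,K+J),\ (q,s,K'+J)\big)\qquad\text{with }K\equiv_{q,s}K'$$

form a bisimulation. Packet steps leave the control unchanged and can be answered within their own summand. Control moves lead both sides to the same pair $(q',s')$, where $K\equiv_{q',s'}K'$.

Hence each $\equiv_{q,s}$ is a congruence, and together these relations form a Presburger-definable bisimulation. The transition relation is Presburger-definable as well, so it is decidable whether a given formula defines a bisimulation containing a given pair. Enumerating formulas semidecides (b). Its negation is semidecidable by finite branching. ∎

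For initially empty networks, there is a simpler procedure. Let $(q,M)_0$ denote the configuration $(q,M)$ with enter steps forbidden. Let $(q,\emptyset)_1$ denote the empty configuration in which one enter step is allowed, after which the subscript becomes $0$.

**Theorem 5 (One Packet Suffices).** Let $d,e$ be finite-state and read-only, and let $e$ have deterministic control. Then

$$(d,\emptyset)\sim(e,\emptyset)\quad\text{if and only if}\quad(d,\emptyset)_1\sim(e,\emptyset)_1 .$$

For unicast policies, this can be checked in time polynomial in $|\mathit{Pk}|$ and the sizes of the two control graphs.

*Proof.* Enter steps are recognisable by their labels. Limiting their number on both sides therefore preserves bisimilarity.

For the converse, relate $(q,M_1+\dots+M_n)$ and $(s,M'_1+\dots+M'_n)$ whenever

$$(q,\emptyset)_1\sim(s,\emptyset)_1\quad\text{and}\quad(q,M_i)_0\sim(s,M'_i)_0\ \text{ for all }i.\tag{3}$$

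A hop in the $i$-th summand is answered in the $i$-th summand. An enter step is answered using the first equivalence in (3), and creates a new pair of summands. Neither kind of step changes the control states.

An update $q\xrightarrow{\gamma}q'$ has exactly one possible answer $s\xrightarrow{\gamma}s'$. This answer must therefore preserve all equivalences in (3) at once. For an update $s\xrightarrow{\gamma}s'$, the first equivalence provides some $q\xrightarrow{\gamma}q'$, and the same argument applies. So the relation is a bisimulation.

A unicast policy with $n$ control states has at most $n(|\mathit{Pk}|+2)$ one-packet configurations. Bisimilarity of finite systems is decidable in polynomial time [18]. ∎

Example 1 shows that Theorem 5 fails without deterministic control.

## V. Conclusions

Letting updates interleave with hops makes DyNetKAT bisimilarity undecidable in the semantics of Definition 1. This happens with finitely many control states and with packets that only read flow tables. Nondeterministic updates are essential: if either policy has deterministic control, strong bisimilarity is decidable, and empty networks can be compared with one packet.

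Our three lower bounds impose different restrictions, and we have not combined them. The problem remains open for networks that are loop-free, initially empty and read-only throughout. It also remains open for unicast networks with a single update. Finally, our proofs rely on unmatched packets waiting and on packets overtaking each other, so they do not cover lossy or FIFO links.
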